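# The optimal acceleration of Kaczmarz type regularization methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the cyclic Kaczmarz iteration for a system of $p\ge2$ linear ill-posed equations in Hilbert spaces can be accelerated. For every relaxation bound $\omega\in(0,2)$, minimal residual extrapolation of the sweeps, stopped by a discrepancy principle with $\tau>2/(2-\omega)$, is a regularization method. Under a source condition of order $\nu$ it attains the optimal error $O(\delta^{2\nu/(2\nu+1)})$ after $O(\delta^{-2/(\beta(2\nu+1))})$ sweeps, where
$$\beta=2-\frac2\pi\arctan\Big(\frac{\omega}{2-\omega}\cot\frac\pi p\Big).$$
Here $\nu>0$ is arbitrary if smoothness is measured by the sweep operator, and $\nu\le\frac12$ for the classical source condition. In the worst case, no deterministic algorithm that uses complete sweeps as a black box attains this error with a smaller order of sweeps. For $\omega=1$, the $n$ sweeps in the standard estimate are thus replaced by $n^{p/(p+2)}$, and this exponent is sharp.

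**MSC.** Primary: 65J20; Secondary: 65F10, 47A10.

**Keywords.** Ill-posed systems; Landweber–Kaczmarz; Acceleration; Discrepancy principle; Complexity.

## 1 Introduction

### Inverse problems under consideration

Let $A_i:X\to Y_i$ be bounded linear operators between real Hilbert spaces, and let $p\ge2$. We study a solvable system
$$A_ix=y_i,\qquad i=0,\dots,p-1, \tag{1}$$
abbreviated as $\mathbf Ax=\mathbf y$ in $\mathbf Y=Y_0\times\dots\times Y_{p-1}$. The available data satisfy $\|\mathbf y^\delta-\mathbf y\|\le\delta$, where $\delta>0$. The solution closest to the initial guess $x_0$ is called $x^\dagger$.

Stepsizes and preconditioners are absorbed into the equations (see Section 2.1). Our standing assumption on the operators is
$$\|A_i\|^2\le\omega,\quad i=0,\dots,p-1,\qquad\text{for some }\omega\in(0,2). \tag{2}$$

### Kaczmarz type methods and their acceleration

A Kaczmarz sweep makes one correction for each equation in turn. Kindermann and Leitão [10] proved that about $\delta^{-2/(2\nu+1)}$ sweeps give the error $O(\delta^{2\nu/(2\nu+1)})$, provided the stepsizes are small and a source condition of order $\nu$ holds. This is the iteration count of Landweber's method. For self-adjoint iterations, Krylov acceleration reduces the count to its square root. The Kaczmarz sweep is not self-adjoint, so that theory does not say what can be gained.

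The closest earlier results are the following.

[1979] Conjugate gradient acceleration of the *symmetric* sweep [3];

[1986] Order optimality of conjugate gradients with the discrepancy principle [12], see also [7];

[1999, 2016] The numerical range of a product of orthogonal projections lies in a Stolz domain [5, 1];

[2002] Regularization by GMRES, assuming finite termination for exact data [4];

[2015] GMRES with Kaczmarz inner iterations, for matrices [11];

[2023] Description of the union of the numerical ranges of products of a given number of projections [16], and polynomial rates for cyclic projections [15], both without acceleration;

[2023] Generalized Gearhart–Koshy acceleration as a Krylov method, with an error bound in the symmetric case [9];

[2026] Tight bounds for the plain Kaczmarz method [17], and Chebyshev acceleration of alternating projections [2, 19].

To our knowledge, the best possible acceleration of the nonsymmetric sweep with $p\ge3$ blocks has not been determined, even for exact data.

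### Aim and scope

Define $\psi\in[0,\pi/2)$ and $\beta\in(1,2]$ by
$$\tan\psi=\frac{\omega}{2-\omega}\cot\frac\pi p,\qquad \beta=2-\frac{2\psi}\pi. \tag{3}$$
For $\omega=1$ this gives $1/\beta=p/(p+2)$. Under either source condition of Section 2.3, we show that the worst-case number of sweeps needed for order optimal accuracy is
$$\asymp\ \delta^{-\frac{2}{\beta(2\nu+1)}}.$$
The upper bound (Theorem 1) is attained by a method that does not know $\nu$, and no smallness of the stepsizes beyond (2) is needed. The lower bound (Theorem 2) covers every deterministic algorithm that accesses the operators through complete sweeps, started at arbitrary points.

We start from the Gauss–Seidel form of the sweep [6] and the sectorial point of view of [10]. It is classical that a corner of the spectrum governs polynomial acceleration; see Nevanlinna [14]. For $\omega=1$, the angle $\psi$ is implicit in the geometry found in [16].

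Three further ingredients are needed. A reduction to circulant matrices gives resolvent bounds in the data space up to the critical angle. A generating function turns these bounds into polynomials without any logarithmic loss. Finally, a reflection argument gives an inverse inequality on Krylov spaces, which controls the noise without orthogonal polynomials.

Section 2 introduces the method. Sections 3 and 4 contain the upper and lower bounds, and Section 5 discusses them. The Appendix records a consequence for stationary iterations in Banach spaces.

## 2 Kaczmarz sweeps and their extrapolation

### 2.1 Sweeps and Gauss–Seidel preconditioning

A sweep started at $\bar x_0=x$ computes
$$r_i=y_i^\delta-A_i\bar x_i,\qquad \bar x_{i+1}=\bar x_i+A_i^*r_i,\qquad i=0,\dots,p-1. \tag{4}$$
It returns $\Phi(x)=\bar x_p$ and the *sweep residual* $\mathbf r(x)=(r_0,\dots,r_{p-1})$.

A Landweber–Kaczmarz step with a positive definite preconditioner $M_i$ takes the form (4) when the $i$th equation is multiplied by $M_i^{1/2}$. The noise is then measured in the weighted norm. In particular, $M_i=\omega(A_iA_i^*)^{-1}$, if defined, gives the relaxed projection method (ART). An iterated Tikhonov–Kaczmarz step is an explicit step with preconditioner $(M_i^{-1}+A_iA_i^*)^{-1}$, so it is covered as well.

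Let $\mathbf L$ have the blocks $A_iA_j^*$ for $i>j$ and zero blocks otherwise, and put
$$\mathbf M=(I+\mathbf L)^{-1},\qquad \mathbf G=\mathbf A^*\mathbf M\mathbf A,\qquad \mathbf S=\mathbf M\mathbf A\mathbf A^*.$$
Forward substitution in (4) gives
$$\mathbf r(x)=\mathbf M(\mathbf y^\delta-\mathbf Ax),\qquad \Phi(x)=x+\mathbf A^*\mathbf r(x). \tag{5}$$
Hence $I-\mathbf G=(I-A_{p-1}^*A_{p-1})\cdots(I-A_0^*A_0)$. We also note that
$$\mathbf A^*\mathbf S=\mathbf G\mathbf A^*,\qquad \mathbf S\mathbf M\mathbf A=\mathbf M\mathbf A\mathbf G. \tag{6}$$

### 2.2 Minimal residual extrapolation

Let $x_{j+1}=\Phi(x_j)$ be the Kaczmarz iterates. Choose real $\gamma_0,\dots,\gamma_k$ with sum one that minimize $\|\sum_j\gamma_j\mathbf r(x_j)\|$, and set
$$\hat x_k=\sum_{j=0}^k\gamma_jx_j,\qquad d_k=\|\mathbf r(\hat x_k)\|.$$
This takes $k+1$ sweeps and no other application of the operators. We stop at
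$$k_*=\min\{k\ge0: d_k\le\tau\delta\}. \tag{7}$$

The method is GMRES in the data space. Indeed, let
$$\mathbf b=\mathbf r(x_0),\qquad \mathcal K_k=\operatorname{span}\{\mathbf b,\dots,\mathbf S^{k-1}\mathbf b\},\qquad\mathcal K_0=\{0\}.$$
By (5), $x_j=x_0+\mathbf A^*\sum_{l<j}(I-\mathbf S)^l\mathbf b$. Therefore $\hat x_k=x_0+\mathbf A^*\hat u_k$, where $\hat u_k$ minimizes $\|\mathbf b-\mathbf Su\|$ over $\mathcal K_k$, and
$$d_k=\operatorname{dist}(\mathbf b,\mathbf S\mathcal K_k). \tag{8}$$

### 2.3 Source conditions

Write $e=x^\dagger-x_0\in N(\mathbf A)^\perp$. Rates are proved under either of the following conditions, where $\|w\|\le\rho$:
$$\text{(S1)}\quad e=\mathbf G^\nu w,\ \ \nu>0;\qquad\qquad \text{(S2)}\quad e=(\mathbf A^*\mathbf A)^\nu w,\ \ 0<\nu\le\tfrac12.$$
The first is the condition of [10, Theorem 5], and the second is the classical one.

We use two standard facts [8, Chapters 3 and 6]. If a bounded operator $T$ satisfies $\sup_{\alpha>0}\|\alpha(T+\alpha)^{-1}\|\le N$, its fractional powers are given by Balakrishnan's resolvent integral. Moreover, the moment inequality holds:
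$$\|T^sv\|\le C(N,s,n)\,\|v\|^{1-s/n}\|T^nv\|^{s/n},\qquad 0\le s\le n. \tag{9}$$

Spaces are complexified where needed, which does not change (8). Unless stated otherwise, constants $C,c>0$ depend only on $p,\omega$ and, where these occur, on $\nu,\tau,m$.

## 3 Analysis of the extrapolated method

### 3.1 Resolvent bounds and accelerating polynomials

Put $\tau_0=2/(2-\omega)$ and
$$\mathbf Z(\sigma)=I+\mathbf L+\sigma\mathbf A\mathbf A^*,\qquad \theta(\sigma)=\pi-\psi-|\arg\sigma|.$$
Then $I+\sigma\mathbf S=\mathbf M\mathbf Z(\sigma)$ and $\|\mathbf M^{-1}\|\le1+p\omega$.

**Lemma 3.1.** *(a) If $\operatorname{Re}\sigma\ge-\frac12$, then $\|\mathbf Z(\sigma)^{-1}\|\le\tau_0$.*

*(b) There is $K=K(p,\omega)$ such that $\theta(\sigma)\ge K/|\sigma|$ implies $\|\mathbf Z(\sigma)^{-1}\|\le K/\theta(\sigma)$.*

*Proof.* Since $\mathbf L+\mathbf L^*=\mathbf A\mathbf A^*-\operatorname{diag}(A_iA_i^*)$, we have
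$$\operatorname{Re}(\mathbf Z(\sigma)z,z)\ge(1-\tfrac\omega2)\|z\|^2+(\operatorname{Re}\sigma+\tfrac12)\|\mathbf A^*z\|^2. \tag{10}$$
This proves (a).

In (b) we may assume $|\arg\sigma|>\pi/2$, by (a). We may also assume that $|\sigma|$ is large, because $|\sigma|\ge K/\pi$. Let $\mathcal A=\operatorname{diag}(A_i):X^p\to\mathbf Y$. Let $E$ be the $p\times p$ matrix with entries $\sigma+1$ strictly below the diagonal and $\sigma$ elsewhere. With scalar matrices acting blockwise,
$$\mathbf Z(\sigma)=I+\mathcal AE\mathcal A^*.$$
If $\mu^p=1+1/\sigma$, then
$$\sum_{j=0}^{p-1}E_{ij}\mu^j=\sigma\frac{\mu^p-1}{\mu-1}+\frac{\mu^i-1}{\mu-1}=\frac{\mu^i}{\mu-1}.$$
Let $\mu_0$ be the root near $1$, let $\eta=e^{2\pi\mathrm i/p}$, and put $D=\operatorname{diag}(\mu_0^i)$. The matrix $D^{-1}ED$ has the orthogonal eigenvectors $(\eta^{lj})_j$, so it is normal. Its eigenvalues are $1/(\mu_0\eta^l-1)$.

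Now $D$ commutes with $\mathcal A$ and $\mathcal A^*$, and $\|\mathcal A\|^2\le\omega$. Hence the numerical range of $D^{-1}\mathbf Z(\sigma)D$ lies in the convex hull of $1$ and the points
$$a_l=1+\frac{\omega}{\mu_0\eta^l-1},\qquad l=0,\dots,p-1.$$
As $|\sigma|\to\infty$,
$$a_0=p\omega\sigma\big(1+O(|\sigma|^{-1})\big),\qquad a_l=1-\frac\omega2-\mathrm i\,\frac\omega2\cot\frac{\pi l}p+O(|\sigma|^{-1})\quad(l\ge1).$$
All these points have modulus at least $c$. By (3) they lie, together with $1$, in a sector with vertex $0$ and opening at most
$$\psi+|\arg\sigma|+C/|\sigma|\le\pi-\theta(\sigma)/2,$$
provided $K\ge2C$. Their convex hull therefore has distance at least $c\sin(\theta(\sigma)/4)$ from $0$. The Lax–Milgram lemma and the bound $\|D\|\|D^{-1}\|\le C$ give (b). □

In particular $\|\mathbf M\|\le\tau_0$, and there is $N=N(p,\omega)$ with
$$\|(\mathbf S+\zeta)^{-1}\|\le N/\operatorname{Re}\zeta\qquad(\operatorname{Re}\zeta>0). \tag{11}$$
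We also have
$$\operatorname{Re}(\mathbf Gx,x)\ge c\|\mathbf Ax\|^2,\qquad \|\mathbf A^*u\|^2\le C\|\mathbf Su\|\,\|u\|. \tag{12}$$
The first inequality follows from (10) with $\sigma=0$ and $z=\mathbf M\mathbf Ax$, and the second from $\mathbf A\mathbf A^*=\mathbf M^{-1}\mathbf S$. Thus $\mathbf G$ is accretive, $\overline{R(\mathbf G)}=N(\mathbf A)^\perp$, and (9) applies to both $\mathbf G$ and $\mathbf S$.

The next construction is a discrete analogue of an evolution equation of fractional order $\beta$. For self-adjoint problems, such equations were used for acceleration in [18].

**Lemma 3.2.** *For all integers $m,k\ge1$ there is a real polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$ and*
$$\|\mathbf S^jP_k(\mathbf S)\|\le Ck^{-\beta j},\qquad j=0,\dots,m.$$

*Proof.* Let $R\ge1$ and $0<\varepsilon\le1/R$, to be fixed below. For $|t|<1$ define
$$s=\frac{t}{2(1-t)},\qquad h=1+\varepsilon s=1-\frac\varepsilon4+\frac\varepsilon4\,\frac{1+t}{1-t},\qquad \sigma(t)=s\,h^{\beta-1}.$$
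Then $\operatorname{Re}s>-\frac14$, $\operatorname{Re}h\ge\frac34$, $|h|\ge\varepsilon|s|$ and $|\sigma|\ge\frac34|s|$. Put $\chi=\operatorname{Re}h/|h|$. Since $|\arg h|\le|\arg\frac{1+t}{1-t}|$,
$$\chi\ge\frac{1-|t|^2}{|1+t|\,|1-t|}\ge\frac{1-|t|}{|1-t|}.$$

Suppose first that $|s|\ge R$. Then $|h|\le2|s|/R$, so $\chi\ge3R/(8|s|)$. Moreover $|\arg s|\le\frac\pi2+\frac1{|s|}$ and $|\arg h|\le\frac\pi2-\chi$. As $\beta\pi/2=\pi-\psi$, we obtain
$$\theta(\sigma)\ge(\beta-1)\chi-\frac1{|s|}\ge\frac{\beta-1}2\,\chi\ge\frac K{|\sigma|}$$
once $R=R(p,\omega)$ is large enough. Having fixed $R$, choose $\varepsilon$ so small that $|\sigma-s|\le\frac14$ whenever $|s|\le R$. For these $s$ we have $\operatorname{Re}\sigma\ge-\frac12$.

By Lemma 3.1, $W(t)=(I+\sigma(t)\mathbf S)^{-1}$ is holomorphic in the unit disc and $\|W(t)\|\le C/\chi$. For $|t|\ge\frac12$ we have $|\sigma(t)|\ge c|1-t|^{-\beta}$. The identity $\mathbf SW=(I-W)/\sigma$ then gives
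$$\|\mathbf S^jW(t)^m\|\le C|1-t|^{\beta j}\Big(\frac{|1-t|}{1-|t|}\Big)^m,\qquad 0\le j\le m.$$

Let $n=3m+1$ and define $P_k$ by the expansion at $t=0$
$$\frac1{(1-t)^{n+1}(1+\sigma(t)z)^m}=\sum_{k\ge0}\binom{k+n}{n}P_k(z)\,t^k.$$
The function $\sigma$ has real Taylor coefficients and $\sigma(0)=0$. So $P_k$ is real, has degree at most $k$, and satisfies $P_k(0)=1$. Cauchy's formula on the circle $|t|=k/(k+1)$ yields
$$\|\mathbf S^jP_k(\mathbf S)\|\le Ck^{m-n}\int_{-\pi}^{\pi}\big(k^{-1}+|\phi|\big)^{m+\beta j-n-1}\,d\phi\le Ck^{-\beta j},$$
since the exponent in the integral is at most $-2$. □

### 3.2 Stability of the Krylov spaces

In this subsection $\mathbf S$ may be any bounded operator on a complex Banach space $\mathbf Y$ that satisfies (11), and $\mathbf b$ may be any vector. We write $R_\zeta=(\mathbf S+\zeta)^{-1}$.

**Lemma 3.3.** *Let $\alpha>0$. Let $f$ be holomorphic near the half-plane $\operatorname{Re}\zeta\ge\alpha/2$ and of polynomial growth there, and let $q$ be a polynomial. Both may take values in Banach spaces. If*
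$$\|q(\zeta)\|\,\|f(\zeta)\|\le B|\zeta|/\alpha\qquad\text{for }\operatorname{Re}\zeta=\alpha/2,$$
*then $\|q(0)\|\,\|f(\alpha)\|\le B$.*

*Proof.* After applying norming functionals for $q(0)$ and $f(\alpha)$, we may assume that both functions are scalar. The polynomial $\tilde q(\zeta)=\overline{q(\alpha-\bar\zeta)}$ has the same modulus as $q$ on the boundary line, and $|\tilde q(\alpha)|=|q(0)|$. Apply the Phragmén–Lindelöf principle to $\alpha\tilde q(\zeta)f(\zeta)/\zeta$ and evaluate at $\zeta=\alpha$. □

**Lemma 3.4.** *For $\alpha>0$ and $k\ge0$ we have, with $C=C(N)$,*
$$\operatorname{dist}\big(\mathbf b,(\mathbf S+\alpha)\mathcal K_k\big)\le Cd_k, \tag{13}$$
$$\alpha\operatorname{dist}(\mathbf SR_\alpha\mathbf b,\mathbf S\mathcal K_k)\,\|v\|\le Cd_k\|\mathbf Sv\|\qquad\text{for all }v\in\mathcal K_{k+1}. \tag{14}$$

*Proof.* For a polynomial $g$ of degree at most $k$, division by $z+\zeta$ shows that
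$$R_\zeta\,g(\mathbf S)\mathbf b-g(-\zeta)R_\zeta\mathbf b\in\mathcal K_k. \tag{15}$$
Choose $r=\varphi(\mathbf S)\mathbf b$ with $\deg\varphi\le k$, $\varphi(0)=1$ and $\|r\|=d_k$. All estimates below are on the line $\operatorname{Re}\zeta=\alpha/2$. There $\|R_\zeta\|\le2N/\alpha$, and both $\mathbf SR_\zeta$ and $(\mathbf S+\alpha)R_\zeta$ have norm at most $C|\zeta|/\alpha$.

Let $f(\zeta)$ be the class of $(\mathbf S+\alpha)R_\zeta\mathbf b$ in the quotient space $\mathbf Y/(\mathbf S+\alpha)\mathcal K_k$. By (15), $|\varphi(-\zeta)|\,\|f(\zeta)\|\le Cd_k|\zeta|/\alpha$. Lemma 3.3 gives (13).

For (14), let $f(\zeta)$ instead be the class of $\mathbf SR_\zeta\mathbf b$ in $\mathbf Y/\mathbf S\mathcal K_k$. Write $v=g(\mathbf S)\mathbf b$ with $\deg g\le k$. By (15),
$$|\varphi(-\zeta)|\,\|f(\zeta)\|\le Cd_k\frac{|\zeta|}\alpha,\qquad |g(-\zeta)|\,\|f(\zeta)\|\le\frac C\alpha\|\mathbf Sv\|. \tag{16}$$
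The polynomial $\varphi(-\zeta)zg(z)+\zeta g(-\zeta)\varphi(z)$ vanishes for $z=-\zeta$, so it is divisible by $z+\zeta$. Consequently
$$q(\zeta)=R_\zeta\big(\varphi(-\zeta)\mathbf Sv+\zeta g(-\zeta)r\big)$$
extends to a polynomial in $\zeta$, with $q(0)=v$. By (16),
$$\|q(\zeta)\|\,\|f(\zeta)\|\le\frac{Cd_k\|\mathbf Sv\|}{\alpha}\cdot\frac{|\zeta|}\alpha.$$
Lemma 3.3 gives (14). □

We now compare $\hat u_k$ with an iterated Lavrentiev approximation. Fix $m\ge1$ and $\Lambda>1$, put $\alpha_j=\Lambda^{j-1}\alpha$, and define
$$\Pi_\alpha(z)=\prod_{j=1}^m\frac{\alpha_j}{z+\alpha_j}=\sum_{j=1}^m\frac{c_j\alpha_j}{z+\alpha_j},\qquad Q_\alpha(z)=\frac{1-\Pi_\alpha(z)}z=\sum_{j=1}^m\frac{c_j}{z+\alpha_j}.$$
Here $c_j=\prod_{l\ne j}(1-\Lambda^{j-l})^{-1}$ does not depend on $\alpha$. We have $\sum c_j=1$, and $\sum|c_j|\to1$ as $\Lambda\to\infty$.

**Lemma 3.5.** *Suppose that $\|\Pi_\alpha(\mathbf S)\mathbf b\|\le\tau_1\delta$ with $\tau_1<\tau$. The following hold with $C=C(N,m,\Lambda,\tau,\tau_1)$.*

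*(a) If $d_k>\tau\delta$, then $\alpha\|v\|\le C\|\mathbf Sv\|$ for all $v\in\mathcal K_{k+1}$.*

*(b) If $k_*<\infty$, then $u=\hat u_{k_*}-Q_\alpha(\mathbf S)\mathbf b$ satisfies $\alpha\|u\|+\|\mathbf Su\|\le C\delta$.*

*Proof.* (a) From $\mathbf b=\Pi_\alpha(\mathbf S)\mathbf b+\sum_jc_j\mathbf SR_{\alpha_j}\mathbf b$ we get
$$(1-\tau_1/\tau)\,d_k\le\sum_j|c_j|\operatorname{dist}(\mathbf SR_{\alpha_j}\mathbf b,\mathbf S\mathcal K_k).$$
Multiply by $\alpha\|v\|$, apply (14), and divide by $d_k$.

(b) Since $\mathbf Su=\Pi_\alpha(\mathbf S)\mathbf b-(\mathbf b-\mathbf S\hat u_{k_*})$, we have $\|\mathbf Su\|\le2\tau\delta$. By (13) we can write $\mathbf b=(\mathbf S+\alpha_j)v_j+f_j$ with $v_j\in\mathcal K_{k_*}$ and $\|f_j\|\le C\delta$. Then
$$u=v-\sum_jc_jR_{\alpha_j}f_j,\qquad v=\hat u_{k_*}-\sum_jc_jv_j\in\mathcal K_{k_*}.$$
By (11), $\alpha\|u-v\|+\|\mathbf S(u-v)\|\le C\delta$. Hence $\|\mathbf Sv\|\le C\delta$. If $k_*=0$, then $v=0$. Otherwise (a), with $k=k_*-1$, gives $\alpha\|v\|\le C\delta$. □

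### 3.3 Convergence rates and number of sweeps

We return to the Kaczmarz operators and fix an integer $m\ge\nu+2$. The product form of $\Pi_\alpha$ shows that
$$\|\mathbf S^j\Pi_\alpha(\mathbf S)\|+\|\mathbf G^j\Pi_\alpha(\mathbf G)\|\le C\alpha^j,\qquad 0\le j\le m. \tag{17}$$
Here constants may also depend on $\Lambda$, which will be fixed in terms of $m,\omega,\tau$.

**Lemma 3.6.** *Let $a>0$, and let $F$ be a rational function of $\mathbf S$ with $\|\mathbf S^jF\|\le Ca^j$ for $0\le j\le m-1$. Then $\|F\mathbf M\mathbf A\|\le Ca^{1/2}$. Under (S1) or (S2),*
$$\|F\mathbf M\mathbf Ae\|\le C\rho\,a^{\nu+1/2},\qquad \|\Pi_\alpha(\mathbf G)e\|\le C\rho\,\alpha^\nu.$$

*Proof.* Every operator $T$ that commutes with $\mathbf S$ satisfies
$$\|T\mathbf M\mathbf A\|^2=\|T\mathbf S\mathbf M^*T^*\|\le\tau_0\|\mathbf ST\|\,\|T\|. \tag{18}$$
With $T=F$ this is the first assertion.

Assume (S1). By (6) and Balakrishnan's formula, $\mathbf M\mathbf A\mathbf G^\nu=\mathbf S^\nu\mathbf M\mathbf A$. By (9), $\|\mathbf S^sF\|\le Ca^s$ for $s=\nu$ and $s=\nu+1$. Now use (18) with $T=\mathbf S^\nu F$. The bound for $\Pi_\alpha(\mathbf G)e$ follows from (9) and (17).

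Assume (S2). The interpolation inequality for $\mathbf A^*\mathbf A$, applied after taking adjoints, gives
$$\|T(\mathbf A^*\mathbf A)^\nu\|\le\|T\|^{1-2\nu}\|T\mathbf A^*\|^{2\nu}$$
for every bounded $T$ defined on $X$. For $T=F\mathbf M\mathbf A$ we have $T\mathbf A^*=\mathbf SF$. For $T=\Pi_\alpha(\mathbf G)$ we have $T\mathbf A^*=\mathbf A^*\Pi_\alpha(\mathbf S)$, whose norm is at most $C\alpha^{1/2}$ by (12) and (17). Both bounds follow. □

**Theorem 1.** *Assume (2) and let $\tau>2/(2-\omega)$. Then $k_*$ is finite, and $\hat x_{k_*}\to x^\dagger$ as $\delta\to0$. If (S1) or (S2) holds and $\delta\le\rho$, then*
$$\|\hat x_{k_*}-x^\dagger\|\le C\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}, \tag{19}$$
$$k_*+1\le C\,(\rho/\delta)^{\frac{2}{\beta(2\nu+1)}}, \tag{20}$$
*where $C$ depends only on $p,\omega,\nu,\tau$.*

*Proof.* Choose $\Lambda$ such that $2\Delta:=\tau-\tau_0\sum|c_j|>0$. With $\xi=\mathbf y^\delta-\mathbf y$ we have $\mathbf b=\mathbf M\mathbf Ae+\mathbf M\xi$. Since $\alpha R_\alpha\mathbf M=\mathbf Z(1/\alpha)^{-1}$, Lemma 3.1(a) gives
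$$\|\Pi_\alpha(\mathbf S)\mathbf M\xi\|\le(\tau-2\Delta)\delta.$$
Call $\alpha$ *admissible* if $\|\Pi_\alpha(\mathbf S)\mathbf M\mathbf Ae\|\le\Delta\delta$. For such $\alpha$, Lemma 3.5 applies with $\tau_1=\tau-\Delta$. By (17) and (18), all sufficiently small $\alpha$ are admissible.

*Termination.* Let $\alpha$ be admissible, and suppose that $k\ge1$ and $d_k>\tau\delta$. The vector $v=P_k(\mathbf S)\mathbf b$ belongs to $\mathcal K_{k+1}$, and $\|v\|\ge d_k$ because $P_k(0)=1$. By Lemma 3.5(a),
$$\alpha\tau\delta\le C\|\mathbf SP_k(\mathbf S)\mathbf b\|. \tag{21}$$
The right-hand side tends to zero by Lemma 3.2, so $k_*<\infty$.

*Error.* With $u$ as in Lemma 3.5(b), the relations (6) give
$$\hat x_{k_*}-x^\dagger=\mathbf A^*\big(u+Q_\alpha(\mathbf S)\mathbf M\xi\big)-\Pi_\alpha(\mathbf G)e.$$
The vector in parentheses has norm at most $C\delta/\alpha$, and its image under $\mathbf S$ has norm at most $C\delta$. By (12), every admissible $\alpha$ therefore satisfies
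$$\|\hat x_{k_*}-x^\dagger\|\le C\delta\alpha^{-1/2}+\|\Pi_\alpha(\mathbf G)e\|. \tag{22}$$

*Rates.* By Lemma 3.6, $\alpha=(c\delta/\rho)^{2/(2\nu+1)}$ is admissible for a small constant $c$. Inserting it into (22) gives (19).

For $1\le k<k_*$, put $a=k^{-\beta}$ and apply Lemma 3.6 to $F=a^{-1}\mathbf SP_k(\mathbf S)$. Then (21) becomes $\alpha\delta\le Ca(\delta+\rho a^{\nu+1/2})$, so
$$1\le C\big(a/\alpha+(a/\alpha)^{\nu+3/2}\big).$$
Hence $a\ge c\alpha$, that is, $k\le C\alpha^{-1/\beta}$. This proves (20).

*Convergence without a source condition.* Take $m=3$. The operators $\Pi_\alpha(\mathbf G)$ and $\alpha^{-1/2}\Pi_\alpha(\mathbf S)\mathbf M\mathbf A$ are uniformly bounded. By Lemma 3.6 with $\nu=1$, they tend to zero on $R(\mathbf G)$ as $\alpha\to0$. The same is then true on its closure, which contains $e$.

Thus, for each fixed $n$, the value $\alpha=n\delta^2$ is admissible when $\delta$ is small. By (22), the upper limit of the error is at most $Cn^{-1/2}$. Let $n\to\infty$. □

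The exponent $\beta$ also gives a bound for well-posed systems.

**Corollary 1.** *Assume (2), let the data be exact, and suppose that $\mathbf A\ne0$ and $\|x\|\le\kappa\|\mathbf Ax\|$ on $N(\mathbf A)^\perp$. Then, with $c=c(p,\omega)$,*
$$\operatorname{dist}\big(x^\dagger,\operatorname{aff}\{x_0,\dots,x_k\}\big)\le2\exp\big(-ck\kappa^{-2/\beta}\big)\,\|e\|.$$

*Proof.* The distance is the minimum of $\|P(\mathbf G)e\|$ over real polynomials with $\deg P\le k$ and $P(0)=1$. By (12), $\|x\|\le C\kappa^2\|\mathbf Gx\|$ on the invariant subspace $N(\mathbf A)^\perp$. By (12), (18) and Lemma 3.2 with $m=2$,
$$\|\mathbf GP_n(\mathbf G)\|=\|\mathbf A^*P_n(\mathbf S)\mathbf M\mathbf A\|\le Cn^{-\beta}.$$
Since $\kappa\ge(p\omega)^{-1/2}$, there is an integer $n\le C\kappa^{2/\beta}$ for which $P_n(\mathbf G)$ has norm at most $\frac12$ on $N(\mathbf A)^\perp$. Take $P=P_n^{\lfloor k/n\rfloor}$. □

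For the block projection method, this distance is the error of the generalized Gearhart–Koshy iteration [9, Theorem 11]. That iteration therefore gains a digit every $O(\kappa^{2p/(p+2)})$ sweeps, with $\kappa$ taken for the normalized system. No symmetry assumption is needed.

For a *fixed* compact operator, the exponent eventually comes arbitrarily close to the self-adjoint one.

**Corollary 2.** *In the situation of (20), let $\mathbf A$ be compact. Then (20) holds with any $\beta'\in(1,2)$ in place of $\beta$, with a constant that also depends on $\mathbf A$ and $\beta'$.*

*Proof.* The angle $\psi$ entered only through Lemma 3.1(b). It therefore suffices to bound $\mathbf Z(\sigma)^{-1}$ for large $|\sigma|$ in each sector $|\arg\sigma|\le\pi-\psi'$ with $\psi'>0$.

In such a sector, $(I+\sigma\mathbf A\mathbf A^*)^{-1}$ is uniformly bounded. As $|\sigma|\to\infty$ it converges strongly to the orthogonal projector $P$ onto $N(\mathbf A^*)$. Since $\mathbf L$ is compact, $(I+\sigma\mathbf A\mathbf A^*)^{-1}\mathbf Z(\sigma)\to I+P\mathbf L$ in norm. The limit is invertible, because $I+P\mathbf LP$ is coercive by (10). □

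## 4 Optimality of the exponent

In this section $X=Y_i=\ell^2$ and $x_0=0$. A *sweep algorithm* is a deterministic procedure that knows the data and $p,\omega,\nu,\rho,\delta$, and that accesses the operators only through the map
$$x\mapsto\big(\Phi(x),\mathbf r(x)\big).$$
Each starting point, and the final output, may be an arbitrary function of the earlier answers. The method of Section 2.2 is a sweep algorithm.

We first construct systems whose eigenvalues approach $0$ at the angle $\psi$ (compare [16] for $\omega=1$). Let $\eta=e^{2\pi\mathrm i/p}$. For $0\le s\le\frac12$ define on $\mathbb C^2$
$$U=\operatorname{diag}(1,\eta),\qquad a=(\sqrt s,\sqrt{1-s})^T,\qquad A_ix=\sqrt\omega\,(x,U^ia). \tag{23}$$
With $H=\omega aa^*$ we have $A_i^*A_i=U^iHU^{-i}$. Since $U^p=I$,
$$I-\mathbf G=\big(U^{-1}(I-H)\big)^p,\qquad \mathbf A^*\mathbf A=p\omega\operatorname{diag}(s,1-s). \tag{24}$$

**Lemma 4.1.** *For small $s$, the operator $\mathbf G$ in (24) has an eigenvalue $z(s)$ that is analytic in $s$ and satisfies $z(0)=0$, $z'(0)\ne0$ and $\arg z'(0)=\psi$. For $p=2$ it is real.*

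*Proof.* The eigenvalues $\mu$ of $U^{-1}(I-H)$ solve
$$(1-\mu)(1-\eta\mu)-\omega s(1-\eta\mu)-\omega(1-s)(1-\mu)=0.$$
For $s=0$ the root $\mu=1$ is simple, because $1-\eta-\omega\ne0$. It continues to an analytic root $\mu(s)$, which is real if $p=2$, and
$$-\mu'(0)=\frac{\omega(1-\eta)}{1-\eta-\omega}=\frac{\omega}{1-\frac\omega2-\mathrm i\frac\omega2\cot\frac\pi p}.$$
Take $z(s)=1-\mu(s)^p$. □

**Lemma 4.2.** *Let $\nu>0$, and fix a sufficiently small $s_0=s_0(p,\omega)>0$. Every real polynomial $P$ of degree at most $k$, where $k\ge1$, satisfies*
$$|P(0)|\le Ck^{\beta\nu}\|P\|_\nu,\qquad \|P\|_\nu:=\max_{0\le s\le s_0}|z(s)|^\nu|P(z(s))|.$$

*Proof.* For small $s_0$, the function $|z(s)|$ is increasing and comparable to $s$, and $\arg z(s)=\psi+O(s)$. Put
$$\Gamma=\{z(s),\overline{z(s)}:0\le s\le s_0\},\qquad r_0=|z(s_0)|.$$
Let $g$ be the Green function of the complement of the arc $\Gamma$, with pole at infinity. It is continuous on $\mathbb C$ and vanishes on $\Gamma$. We claim that
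$$g(z)\le C|z|^{1/\beta}\qquad\text{for }|z|\le r_0. \tag{25}$$

The set $\{|z|<r_0\}\setminus\Gamma$ has an outer component, which meets the negative axis. If $p\ge3$, it also has an inner component. On the outer component $|\arg(-z)|\le\beta\pi/2+C|z|$. Thus $\zeta=(-z)^{1/\beta}$ satisfies $\operatorname{Re}\zeta\ge-C_0|\zeta|^2$, with a constant $C_0>0$ that remains valid when $s_0$ is decreased. For small $s_0$ it follows that
$$\operatorname{Re}(\zeta-4C_0\zeta^2)\ge C_0|\zeta|^2.$$
Indeed, if $|\operatorname{Re}\zeta|\le|\zeta|/2$, then $\operatorname{Re}\zeta^2\le-|\zeta|^2/2$. Otherwise $\operatorname{Re}\zeta>|\zeta|/2$, and the linear term dominates.

A multiple of this harmonic function majorizes $g$ on the boundary of the outer component, and hence inside it. On the inner component the same argument works with $\operatorname{Re}z$, since $\operatorname{Re}z\ge c|z|$ there. This proves (25).

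The function $\nu\log|z|+\log|P(z)|-(k+\nu)g(z)$ is subharmonic off $\Gamma$ and bounded above near infinity. As $P$ is real, the maximum principle gives the Bernstein–Walsh type bound
$$|z|^\nu|P(z)|\le e^{(k+\nu)g(z)}\|P\|_\nu.$$
On the circle $|z|=r_0k^{-\beta}$, the exponential factor is bounded by (25). Finally, $|P(0)|$ is at most the maximum of $|P|$ on this circle. □

**Theorem 2.** *Let $p\ge2$, $0<\omega<2$ and $\nu>0$. There is $c=c(p,\omega,\nu)>0$ with the following property. For all $k\ge1$, all $\rho>0$ and every sweep algorithm using at most $k$ sweeps, there is a system (1) with exact data such that*

- *each $A_i^*A_i$ is $\omega$ times an orthogonal projector of finite rank;*
- *$x^\dagger=\mathbf G^\nu w=(\mathbf A^*\mathbf A)^\nu\tilde w$ with $\|w\|,\|\tilde w\|\le\rho$;*
- *the output $\hat x$ satisfies $\|\hat x-x^\dagger\|\ge c\rho\,k^{-\beta\nu}$.*

*Consequently, a sweep algorithm that guarantees an error of the order (19) for all systems satisfying (2) and (S1), or (2) and (S2), needs in the worst case at least a constant multiple of $(\rho/\delta)^{2/(\beta(2\nu+1))}$ sweeps as $\delta\to0$.*

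*Proof.* We first find one solution that is hard for all polynomials. The real polynomials of degree at most $k$ form a finite-dimensional space with norm $\|\cdot\|_\nu$. By compactness of its unit sphere and Lemma 4.2, there is a finite set $J\subset(0,s_0]$ such that on this space
$$|P(0)|\le\Theta\max_{s\in J}|z(s)^\nu P(z(s))|,\qquad\Theta=2Ck^{\beta\nu}.$$
The Hahn–Banach theorem provides $\gamma_s\in\mathbb C$ with $\sum|\gamma_s|\le\Theta$ and
$$P(0)=\operatorname{Re}\sum_{s\in J}\gamma_s\,z(s)^\nu P(z(s)).$$

Form the orthogonal sum of the systems (23) over $s\in J$, and regard it as a real system on $X_0=(\mathbb C^2)^J$. Let $e_s$ be a unit eigenvector for $z(s)$ in the corresponding summand, and put
$$w=\sum_{s\in J}(|\gamma_s|/\Theta)^{1/2}e_s,\qquad x^\dagger=\mathbf G^\nu w.$$
Then $\|w\|\le1$. Since $|z(s)|\le Cs$, (24) gives $\|(\mathbf A^*\mathbf A)^{-\nu}x^\dagger\|\le C$.

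If $P(0)=1$, the Cauchy–Schwarz inequality yields $1\le\Theta\|P(\mathbf G)x^\dagger\|$. After multiplying $w$ by $c\rho$, both source elements have norm at most $\rho$, and
$$\operatorname{dist}(x^\dagger,E_k)\ge c\rho k^{-\beta\nu},\qquad E_j:=\operatorname{span}_{\mathbb R}\{\mathbf Gx^\dagger,\dots,\mathbf G^jx^\dagger\}. \tag{26}$$

To pass to arbitrary algorithms we use a resisting oracle, in the manner of [13]. Write $X=X_0\oplus Z$, extend the $A_i$ by zero on the infinite-dimensional space $Z$, and embed their ranges in $\ell^2$. For an orthogonal operator $V$ on $X$, the system $(A_iV^{-1})$ with the same data has the minimum norm solution $Vx^\dagger$. It satisfies the same source conditions, and it answers a query $x$ with
$$\big(V\Phi(V^{-1}x),\ \mathbf r(V^{-1}x)\big).$$

We construct $V$ while the algorithm runs. Suppose that after $j$ sweeps $V$ has been defined isometrically on $E_j\oplus Z_j$, where $Z_j\subset Z$ is finite-dimensional and $E_0=Z_0=\{0\}$. Let $x$ be the next query. If $x$ has a nonzero component orthogonal to the current range of $V$, map a unit vector of $Z\ominus Z_j$ to the direction of that component. In either case $V^{-1}x\in E_j\oplus Z_{j+1}$ for a finite-dimensional $Z_{j+1}\supset Z_j$.

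Since $\Phi(v)=v+\mathbf G(x^\dagger-v)$, we have $\Phi(V^{-1}x)\in E_{j+1}\oplus Z_{j+1}$. Extend $V$ isometrically to this space. The answer to the query is now determined.

Treat the output $\hat x$ like a query, without answering it, and extend $V$ to an orthogonal operator on $X$. All answers agree with the resulting system, and $V^{-1}\hat x\in E_k\oplus Z$. Hence
$$\|\hat x-Vx^\dagger\|\ge\operatorname{dist}(x^\dagger,E_k),$$
and (26) applies. The last assertion follows because exact data are compatible with every noise level. □

**Remark 4.3.** The order (19) cannot be improved uniformly over the class by any method, whatever its cost. Take a single system (23) with $s^{\nu+1/2}=c\delta/\rho$. By (12), $\|\mathbf Ae_s\|\le Cs^{1/2}$. The two solutions $\pm c\rho\,\mathbf G^\nu e_s$ satisfy the source conditions, and both are compatible with $\mathbf y^\delta=0$. Their distance is of the order (19).

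## 5 Conclusion

Theorems 1 and 2 identify the worst-case number of nonsymmetric sweeps needed for order optimal regularization, for every $p\ge2$ and every $\omega\in(0,2)$. With $n=(\rho/\delta)^{2/(2\nu+1)}$, it is of order $n^{1/\beta}$. For $\omega=1$ and $p=2,3,4$ the exponents are $\frac12,\frac35,\frac23$, and they tend to $1$ as $p\to\infty$. For $p\ge3$, under-relaxation moves the exponent towards $\frac12$ and over-relaxation moves it towards $1$. We have not tracked how the constants depend on $p$ and $\omega$.

The result also separates the symmetric and nonsymmetric methods, for which [10] obtains the same rates. The symmetric sweep is a Landweber step for an equivalent system [10, Appendix]. Under (S2), conjugate gradients for that system need $O(n^{1/2})$ steps [7, Chapter 7]. For $p\ge3$, doubling the work per iteration therefore saves a power of $n$ in the worst case.

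The lower bound does not cover algorithms that reverse the order of the equations or use the intermediate points of a sweep. It also concerns estimates that are uniform over the class (2). For one fixed compact operator, Corollary 2 gives an asymptotic exponent arbitrarily close to $\frac12$. The finite rank systems of Theorem 2 show that an improvement over $1/\beta$ cannot be uniform.

## Appendix: Stationary iterations in Banach spaces

Section 3.2 uses neither an inner product nor the block structure. It therefore applies to any stable linear stationary iteration.

**Theorem 3.** *Let $\mathbf S$ be a bounded operator on a complex Banach space with $\sup_{n\ge0}\|(I-\mathbf S)^n\|\le N$. Let $u^\dagger=\mathbf S^\nu w$ with $\nu>0$ and $\|w\|\le\rho$. Let $\|\mathbf b-\mathbf Su^\dagger\|\le\delta$ and $\tau>N$. Then the index $k_*$ defined by (7) and (8) is finite, and every minimizer $\hat u$ of $\|\mathbf b-\mathbf Su\|$ over $\mathcal K_{k_*}$ satisfies*
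$$\|\hat u-u^\dagger\|\le C(N,\nu,\tau)\,\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}.$$

*Proof.* The series $R_\zeta=\sum_n(1+\zeta)^{-n-1}(I-\mathbf S)^n$ gives (11). Choose $m\ge\nu+1$, and choose $\Lambda$ with $N\sum|c_j|<\tau$. By (9),
$$\|\Pi_\alpha(\mathbf S)\mathbf b\|\le N\sum|c_j|\,\delta+C\rho\alpha^{\nu+1}.$$
Hence Lemma 3.5 applies with $\alpha=(c\delta/\rho)^{1/(\nu+1)}$.

The mean $v=\frac1{k+1}\sum_{n=0}^k(I-\mathbf S)^n\mathbf b$ lies in $\mathcal K_{k+1}$. It satisfies $\|v\|\ge d_k$ and $\|\mathbf Sv\|\le(1+N)\|\mathbf b\|/(k+1)$. So Lemma 3.5(a) forces $k_*<\infty$. The error estimate follows from Lemma 3.5(b) and
$$\|Q_\alpha(\mathbf S)\mathbf b-u^\dagger\|\le C(\delta/\alpha+\rho\alpha^\nu).\qquad\square$$
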